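# Optimal Approximate Clustering by Cutting the Axes

Claude

*Autonomous unpublished manuscript*

## Abstract

Given $n$ points in a space of fixed dimension with an $L_q$ metric, we wish to divide them into $k$ clusters so as to minimize the largest diameter, or the largest radius, of a cluster. Feder and Greene proved that either objective can be approximated within a factor of 2 in deterministic $O(n\log k)$ time, without the floor function.

We give a short, self-contained proof of this theorem. Each coordinate axis is cut at most $2k$ times, independently of the other axes. A binary search among the cuts estimates the optimum within a factor of $O(k)$. The same cuts then provide the $O(\log k)$ grids on which the farthest point algorithm is run. The only subroutines are sorting, binary search, and a binary heap.

## 1. Introduction

Choosing $k$ representatives for a large point set is a basic step in facility location, quantization, and sampling. In low dimensions the standard deterministic tool is the algorithm of Feder and Greene [FG88]. Our aim is to obtain its guarantees by more elementary means.

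Let $\mathbf S$ be a set of $n$ points in $\mathbf R^d$, with $d$ fixed, and let $1\le k<n$. Distances are measured in a fixed $L_q$ norm $\|\cdot\|$, $1\le q\le\infty$, so that
$$\|x\|_\infty\le\|x\|\le d\,\|x\|_\infty .$$
A *$k$-clustering* is a partition of $\mathbf S$ into $k$ *clusters*. Its *pairwise size* is the largest diameter of a cluster. Its *central size* is the least $D$ such that every cluster fits in a ball of radius $D/2$ centered anywhere in space. We write $\Delta$ for the optimal pairwise size. Then $\Delta>0$, and the optimal central size is at least $\Delta$. Arithmetic operations, comparisons, and distance evaluations have unit cost, and $\log k$ stands for $\max(1,\log_2k)$.

González [Go85] obtained a factor of 2 in $O(nk)$ time by repeatedly choosing the point farthest from the centers already chosen. Feder and Greene [FG88] reduced the time to $O(n\log k)$, and this is the theorem we reprove. They also gave a matching lower bound for algebraic decision trees, and NP-hardness results for factors near 2. We neither use nor reprove those results.

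Later algorithms offer different guarantees. Har-Peled [Ha04], for a restricted range of $k$, and Har-Peled and Raichel [HR15], for all $k$, achieve expected linear time using randomization, hashing, and the floor function. In doubling metrics, an approximate farthest point ordering can be computed in $O(n\log n)$ time, either with randomization (Har-Peled and Mendel [HM06]) or without it (Chubet, Sheehy and Sheth [CSS24]). For the full statement, with factor exactly 2 and deterministic $O(n\log k)$ time for every $k$, the only earlier proof we know is the original one.

That proof refines a $d$-dimensional box decomposition while maintaining two proximity graphs and a maximal independent set on the boxes. It needs a degree bound for these changing graphs. It also needs an amortized analysis of partially sorted lists, which are kept for every box and split by median-finding. The proof below uses none of this. We observe that an estimate of $\Delta$ within a factor of $O(k)$ is enough, and that a single static family of at most $2dk$ hyperplanes yields both this estimate and all the proximity information needed afterwards.

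Several ingredients are borrowed. From [FG88] we keep the plan of a crude phase followed by a farthest point phase, in which large distances are truncated, updates are local, and a heap holds one candidate per cell. Splitting at the midpoint and then shrinking is the rule of Vaidya [Va86], which we use in one dimension only. Counting updates by packing, once for each halving of the radius, follows [HM06], where a polynomial-factor estimate also serves to limit the number of halvings. Gaps on a line are a known source of crude clustering estimates; see Czumaj, Gao, Ghaffari and Jiang [CGGJ25, §7.1]. The division of the input into arbitrary groups of size $k$ is the device of Chan [Ch96].

Section 2 defines the cuts. Section 3 gives the clustering algorithm and proves the theorem. Section 4 supplies the running time of the two routines that make the cuts and form grids from them.

## 2. Cutting the Axes

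Every bound on $\Delta$ will come from one of two immediate facts.

**(P)** If $k+1$ points of $\mathbf S$ are pairwise at least $x$ apart, then $x\le\Delta$, since two of them share an optimal cluster.

**(C)** If $\mathbf S$ is covered by at most $k$ sets of diameter at most $x$, then $\Delta\le x$.

The following procedure is run once for each axis, with $X$ the set of coordinates of the points of $\mathbf S$ on that axis.

**Cutting Scheme**

```
start with the single interval [min X, max X];
repeat 2k times, stopping early if all intervals have length 0:
    take a longest interval [a, b];
    make a cut at c ← (a + b)/2;
    c⁻ ← max{x ∈ X | x ≤ c};   c⁺ ← min{x ∈ X | x > c};
    replace [a, b] by [a, c⁻] and [c⁺, b];
    span(c) ← b − a;   gap(c) ← c⁺ − c⁻;
endloop.
```

At all times the intervals are disjoint, cover $X$, and have their endpoints in $X$. They alternate with the cuts along the axis, and the two intervals on either side of a cut $c$ are exactly $\mathit{gap}(c)$ apart. Let $w$ be the largest length of a final interval, over all $d$ axes.

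Any subset of the cuts defines a *grid*. The chosen cuts divide each axis into *slabs*, numbered from left to right; a value equal to a cut belongs to the slab on its left. The *address* of a point is the $d$-tuple of its slab numbers. The points of $\mathbf S$ with a common address form a *cell*, and cells are by definition nonempty. Two cells are *adjacent* if their addresses differ by at most 1 in every coordinate. Thus a grid has at most $(2k+1)^d$ cells, and each is adjacent to at most $3^d$ cells, itself included.

Lemma 5 in section 4 shows that all the cuts can be made in $O(n\log k)$ time, and that any one grid can then be built in $O(n)$ time.

**Lemma 1** *(a) $w\le2\Delta$.*

*(b) Let $r\ge\Delta/2$. In the grid of the cuts with span greater than $4r$, every cell fits in a cube of side $4r$, and any two points of $\mathbf S$ within distance $r$ of each other lie in adjacent cells.*

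PROOF. If a cut $c$ is made before a cut $c'$ on the same axis, then the interval bisected by $c'$ lies to one side of $c$. Hence
$$|c-c'|\ge \mathit{span}(c')/2. \tag{1}$$

(a) Assume $w>0$, and consider an axis with a final interval of length $w$. All $2k$ cuts were made on this axis, each with span at least $w$. By (1) they are pairwise at least $w/2$ apart. Choose a point of $\mathbf S$ with its coordinate in each of the first, third, …, $(2k+1)$st final intervals. Any two of these $k+1$ points are separated by two cuts, so (P) gives $w/2\le\Delta$.

(b) Fix an axis. Successive spans never increase, so the cuts with span greater than $4r$ are the first $j$ cuts made, for some $j\ge0$. After these $j$ cuts every interval has length at most $4r$: either the next cut has span at most $4r$, or the intervals are final and have length at most $w\le2\Delta\le4r$. Each slab contains exactly one of these intervals, which proves the first claim. By (1) the $j$ cuts are pairwise more than $2r$ apart. Two points within distance $r$ are therefore separated by at most one of them, which proves the second claim. □

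## 3. Approximating the Cluster Size

The algorithm has two phases. The first selects cuts by their gaps and estimates $\Delta$. The second selects cuts by their spans and chooses the centers.

Let $N(x)$ be the number of cells in the grid of the cuts with gap greater than $x$. The *candidates* are the number $w$ and all gaps greater than $w$. The function $N$ is nonincreasing and equals 1 at the largest candidate, so the following search succeeds.

**Estimation Phase**

```
sort the candidates;
find by binary search the least candidate g with N(g) ≤ k;
R ← 6dk·g.
```

**Lemma 2** *The estimation phase takes $O(n\log k)$ time, and $\Delta<R\le12dk\,\Delta$.*

PROOF. There are at most $2dk+1$ candidates, so sorting them takes $O(k\log k)$ time. The search builds $O(\log k)$ grids, in $O(n)$ time each.

We claim that $g\le2\Delta$, which gives the upper bound on $R$. If $g=w$, this is Lemma 1(a). Otherwise the largest candidate $g'<g$ has $N(g')>k$. Every gap greater than $g'$ is a candidate, and hence is at least $g$. Points in different cells of the grid for $g'$ are thus at least $g$ apart, and (P) gives $g\le\Delta$.

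Now consider a cell of the grid for $g$. On each axis its coordinates lie in a run of at most $2k+1$ consecutive final intervals. These have length at most $w\le g$, and the gaps between them are at most $g$. So the cell has diameter at most $d(4k+1)g\le5dkg$. There are at most $k$ cells, and (C) gives $0<\Delta\le5dkg$. Hence $\Delta<R$. □

The second phase is the farthest point algorithm with all distances truncated at $R$. The truncation leaves only $O(\log k)$ scales to visit. It does no harm, because the final distances will be at most $\Delta<R$. We call one execution of the outer loop a *round*.

**Selection Phase**

```
T ← ∅;   r ← R;   dist(p) ← R for all p ∈ S;
while |T| < k do
    build the grid of the cuts with span greater than 4r;
    while |T| < k and some point has dist(p) > r/2 do
        add to T a point t for which dist(t) is largest;
        for each p in a cell adjacent to the cell of t do
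            if ‖p − t‖ < dist(p) then
                dist(p) ← ‖p − t‖;   center(p) ← t;
    endloop;
    r ← r/2;
endloop.
```

**Lemma 3** *The selection phase halts after $O(\log k)$ rounds. At that time $\|p-\mathit{center}(p)\|\le\Delta$ for every $p\in\mathbf S$.*

PROOF. We show that the following hold at the start of each round and after each center is processed:

(i) $\mathit{dist}(p)=\min\bigl(\{R\}\cup\{\|p-t\| : t\in\mathbf T\}\bigr)$ for all $p$;

(ii) $\mathit{dist}(p)\le r$ for all $p$;

(iii) $r\ge\Delta/2$.

They hold initially, since $R>\Delta$. Adding a center $t$ plainly preserves (ii) and (iii). By (iii) and Lemma 1(b), a point $p$ that is not examined has $\|p-t\|>r\ge\mathit{dist}(p)$. It needs no update, so (i) is preserved too.

Suppose the round with value $r$ is followed by another. Then it ended with $|\mathbf T|<k$ and with $\mathit{dist}(p)\le r/2<R$ for all $p$, which is (ii) for the new value $r/2$. By (i), fewer than $k$ balls of radius $r/2$ cover $\mathbf S$. So (C) gives $\Delta\le r$, which is (iii) for the new value.

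Since $r$ starts at $R\le12dk\Delta$ and is halved in each round, (iii) limits the number of rounds to $1+\log_2(24dk)$.

At the end $|\mathbf T|=k$. Let $p^*$ maximize $\mathit{dist}$, and put $D=\mathit{dist}(p^*)$. As $n>k$, (i) shows that $D>0$ and $p^*\notin\mathbf T$. The values of $\mathit{dist}$ never increase, so each center had $\mathit{dist}\ge D$ when it was chosen. By (i), the $k+1$ points of $\mathbf T\cup\{p^*\}$ are pairwise at least $D$ apart, and (P) gives $D\le\Delta<R$. Every point $p$ has therefore been updated at least once, and
$$\|p-\mathit{center}(p)\|=\mathit{dist}(p)\le\Delta .\qquad\square$$

**Lemma 4** *The selection phase can be carried out in $O(n\log k)$ time.*

PROOF. By (i), the centers chosen in one round are pairwise more than $r/2$ apart. By (iii) and Lemma 1(b), a cell is covered by $(8d)^d$ cubes of side $r/(2d)$. Each such cube has diameter at most $r/2$, and so contains at most one center of the round. A cell is scanned only when a center is chosen in one of its at most $3^d$ adjacent cells. It is therefore scanned at most $(24d)^d=O(1)$ times in the round, and the scans of a round take $O(n)$ time.

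To find a point of largest $\mathit{dist}$, store such a point with each cell, and keep the cells in a binary heap keyed by these values. The stored point is recomputed whenever the cell is scanned. The grid and the heap are built in $O(n)$ time at the start of each round. By Lemma 3, all the work described so far takes $O(n\log k)$ time.

Finally, each of the $k$ centers requires at most $3^d$ binary searches, to locate the adjacent cells by address, and at most $3^d$ changes of key in the heap. There are at most $(2k+1)^d$ cells, so each of these operations takes $O(\log k)$ time. This adds $O(k\log k)$ in all. □

Grouping the points by $\mathit{center}(p)$ gives $k$ clusters, each inside a ball of radius $\Delta$. Both the pairwise size and the central size of this clustering are at most $2\Delta$, while both optima are at least $\Delta$. Together with Lemma 5 below, this proves:

**Theorem 1 (Feder and Greene)** *Fix a dimension $d$ and an $L_q$ metric, $1\le q\le\infty$. Given a set of $n$ points in $\mathbf R^d$ and an integer $1\le k<n$, one can compute deterministically, in $O(n\log k)$ time, a $k$-clustering whose pairwise size and central size are each at most twice the respective optimum.*

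## 4. Implementation of Cuts and Grids

It remains to justify the two time bounds quoted in section 2. The argument does not depend on section 3.

**Lemma 5** *The cutting scheme can be run on all axes in $O(n\log k)$ time. After $O(n\log k)$ further preprocessing, the grid of any given subset of the cuts can be built in $O(n)$ time, as an array of cells sorted by address, with each cell listing its points and each point knowing its cell.*

PROOF. On each axis, divide the $n$ coordinates arbitrarily into $\lceil n/k\rceil$ groups of at most $k$ values, and sort each group. This takes $O(n\log k)$ time. For a cut $c$, one binary search in each group finds $c^-$ and $c^+$, in $O((n/k)\log k)$ time altogether. A heap supplies a longest interval in $O(\log k)$ time. The at most $2k$ cuts thus cost $O(n\log k)$.

Next sort the final intervals of each axis, and locate every point among them by binary search, again in $O(n\log k)$ time.

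Given a subset of the cuts, one pass along each axis assigns slab numbers to the final intervals, in $O(k)$ time. The address of each point is then found by table lookup. Addresses are $d$-tuples of integers between $1$ and $2k+1$, so a radix sort with $d$ passes orders the points by address in $O(n+k)=O(n)$ time. The runs of equal addresses are the cells. □

*Remark.* Like the algorithm of [FG88], this one is an algebraic decision tree algorithm when $q$ is rational or infinite. No real number is ever converted to an integer. Along any computation path, each real quantity compared is either the distance between two input points or a linear form in at most two input coordinates. For such $q$, each comparison is a fixed semialgebraic condition on $O(1)$ linear forms, and is decided by $O(1)$ sign tests of bounded degree.

## 5. Conclusion

In fixed dimension, the $O(n\log k)$ bound for clustering within a factor of 2 follows from $2k$ bisections of each axis. The gaps of the cuts determine the optimal size up to a factor of $O(k)$, and their spans give a grid at each of the $O(\log k)$ scales that remain. Since the centers are input points, the same factor of 2 holds when centers are required to lie in $\mathbf S$. As in the original proof, the constant in the time bound is $d^{O(d)}$.
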